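# Cantor sets of states for generic controls of a class of multisolution $p$-Laplacian equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a typical control has for the Dirichlet problem $-\Delta_p y=f(y)+u$, $a\le u\le b$. Let $p>2$, $n\ge2$ and $f\in C^1(\mathbb R)$. We prove that, for a residual set of controls in the $L^q$ metric, the set of states has Hausdorff dimension zero, and is a Cantor set near every state having a peak at a level $s$ with $f'(s)>0$ and $a<-f(s)<b$. Moreover, no continuous local control-to-state map passes through a state with such a peak. In particular, for each $\lambda>0$ and $\max\{1,n/p\}<q<\infty$, the bounded solutions of $-\Delta_py=\lambda y+u$ form a Cantor set for a residual set of $u\in L^q$. Thus the generic finiteness theorem of the semilinear theory fails for every $p>2$.

## 1. Introduction

When a control can have several states, optimality conditions are usually derived by penalization. See Lions [13], Bonnans and Casas [2] and Vexler [22] for semilinear equations. Lou and Luan [15] carried this out for $-\Delta_py=f(y)+u$ with $a\le u\le b$ and $1<p<2$, and noted that they could not treat $p>2$.

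In this paper we ask whether the multiplicity in their equation is, at least locally, an exceptional event. For $p=2$ it is. By the Sard–Smale theorem [18, 17], a generic control has finitely many states in each bounded set, and each of them lies on a continuous local branch. For $p>2$ we find the opposite behaviour, even when $f$ is linear with an arbitrarily small positive slope.

Infinite multiplicity is known for special data. For $u=0$, odd power nonlinearities give infinitely many solutions [8], flat cores give continua of solutions in one dimension [9], and the parabolic equation with a linear source has an infinite-dimensional attractor [6]. These results depend on symmetry or on a locally constant solution, and a generic $u$ destroys both. Bahri [1] obtained infinitely many solutions of superlinear semilinear equations for generic right-hand sides, but those solutions escape to infinity. In the other direction, perturbation to nondegenerate solutions is available for regularized $p$-Laplacians [4], and Morse theory is available for the $p$-Laplacian with a positive right-hand side [3]. We know of no earlier result in which a fixed equation of this type has uncountably many solutions for a generic right-hand side.

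The main idea is to flatten the peak of a state. This changes the control only slightly in $L^q$, but makes the Morse index arbitrarily large. A minimax argument then produces a second state nearby, and both states survive small perturbations. Baire's theorem repeats the splitting at all scales, as in Newhouse's construction of infinitely many sinks [16]. There are two difficulties: the flattening must respect the control bounds, and the states must be made nondegenerate while $f$ stays fixed.

Section 2 states the results. Section 3 constructs nondegenerate pairs of large index, and Section 4 studies their perturbations. The main results are proved in Section 5. Section 6 gives an example which also shows the role of the hypotheses.

## 2. Formulation of the problem and the main results

Let $2<p<\infty$, and let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^{1,1}$ boundary. The state equation is
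$$
-\Delta_py:=-\operatorname{div}(|\nabla y|^{p-2}\nabla y)=f(y)+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}
$$
The following assumptions are in force throughout.

**(S1)** $-\infty\le a<b\le+\infty$ and $\max\{1,n/p\}<q<\infty$. The control set $\mathcal U=\{u\in L^q(\Omega)\mid a\le u\le b\}$ carries the $L^q$ metric.

**(S2)** $f\in C^1(\mathbb R)$.

The space $\mathcal U$ is complete. For finite $a,b$ it is the control set of [15], and its topology does not depend on $q$. A subset is *residual* if it contains a countable intersection of dense open sets.

Put $X=W_0^{1,p}(\Omega)$, $\|z\|_X=\|\nabla z\|_p$, and $Y=X\cap C(\overline\Omega)$ with the sum norm. Let $\Sigma(u)$ be the set of *states* of $u$, that is, of weak solutions $y\in Y$ of (2.1). Denote
$$
A(\xi)=|\xi|^{p-2}\Big(I+(p-2)\frac{\xi\xi^T}{|\xi|^2}\Big),\qquad A(0)=0,
$$
$$
\mathcal E_y(z,w)=\int_\Omega A(\nabla y)\nabla z\cdot\nabla w\,dx,\qquad Q_y(z,w)=\mathcal E_y(z,w)-\int_\Omega f'(y)zw\,dx,
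$$
and $\mathcal E_y(z)=\mathcal E_y(z,z)$. The *Morse index* $m(y)$ is the supremum of the dimensions of subspaces of $C_c^\infty(\Omega)$ on which $Q_y$ is negative definite. It is lower semicontinuous on $Y$.

We say that $y\in Y$ has a *peak at level $s$* if, for some nonempty open $G\Subset\Omega$,
$$
s=\max_{\overline G}y>\max_{\partial G}y\qquad\text{or}\qquad s=\min_{\overline G}y<\min_{\partial G}y.
$$
Every $y\ne0$ has a peak. Set
$$
R=\{s\in\mathbb R\mid f'(s)>0,\ a<-f(s)<b\},
$$
and let $Y_R$ be the set of $y\in Y$ having a peak at some level in $R$. This set is open in $Y$.

**Theorem 2.1.** *Let $p>2$, $n\ge2$, and assume (S1)–(S2). There is a residual set $\mathcal G\subset\mathcal U$ such that, for every $u\in\mathcal G$:*

*(i) $\Sigma(u)$ has Hausdorff dimension zero in $Y$;*

*(ii) every $y\in\Sigma(u)\cap Y_R$ has a neighbourhood in $\Sigma(u)$ which is homeomorphic to the Cantor set, and in which the states of infinite Morse index are residual.*

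**Theorem 2.2.** *Under the same assumptions, let $\mathcal O\subset\mathcal U$ be open, and let $\sigma:\mathcal O\to Y$ be continuous with $\sigma(u)\in\Sigma(u)$ for all $u\in\mathcal O$. Then $\sigma(\mathcal O)\cap Y_R=\emptyset$.*

**Remark 2.1.** Suppose that $0\in R$, or that $\mathcal U=L^q(\Omega)$ and $f'>0$ somewhere. Then there is $y\in C_c^\infty(\Omega)\cap Y_R$ for which $-\Delta_py-f(y)$ takes values in a compact subset of $(a,b)$. By Proposition 4.3 below, $\Sigma(u)\cap Y_R\neq\emptyset$ on a nonempty open set of controls. Without control bounds we therefore have an alternative. Either $f$ is nonincreasing and every control has at most one state, or the generic control in some nonempty open set has uncountably many states.

**Remark 2.2.** Nothing is asserted about genericity in the $L^\infty$ topology or in a measure-theoretic sense. The assumption $n\ge2$ is used in Lemmas 3.4 and 4.4.

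## 3. Approximation by nondegenerate pairs of large index

Let $S(h)\in X$ be the solution of $-\Delta_py=h$. By the global Hölder estimate [10], $S:L^q(\Omega)\to Y$ is continuous and compact. By [12], $S$ maps bounded subsets of $L^\infty(\Omega)$ into bounded subsets of some $C^{1,\alpha}(\overline\Omega)$. Put $\Sigma_M(u)=\{y\in\Sigma(u)\mid\|y\|_\infty\le M\}$. Then we have:

**(C)** If $u_k\to u$ in $\mathcal U$ and $y_k\in\Sigma_M(u_k)$, a subsequence of $y_k$ converges in $Y$ to an element of $\Sigma_M(u)$.

We write $(\cdot,\cdot)$ for the $L^2$ product, and we use the elementary inequalities
$$
|\xi|^{p-2}I\le A(\xi)\le(p-1)|\xi|^{p-2}I,\qquad \int_0^1A(\xi+t\eta)\,dt\ge c_p\big(A(\xi)+|\eta|^{p-2}I\big). \tag{3.1}
$$

For positive right-hand sides, a Poincaré inequality with weight $|\nabla y|^{p-2}$ is due to Damascelli and Sciunzi [5]. We need a substitute which allows a change of sign.

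**Lemma 3.1.** *Let $h_0\in C^1(\overline\Omega)$ and $y_0=S(h_0)$. Assume that at every point $x$ of $Z=\{x\in\overline\Omega\mid\nabla y_0(x)=0\}$,*
$$
h_0(x)\ne0,\qquad\text{or}\qquad x\in\Omega\ \text{ and }\ \nabla h_0(x)\ne0. \tag{3.2}
$$
*Then for every $\varepsilon>0$ there are $e_1,\dots,e_N\in C_c^\infty(\Omega)$ such that, for all $h$ in a $C^1$ neighbourhood of $h_0$ and $y=S(h)$,*
$$
\|z\|_2^2\le\varepsilon\,\mathcal E_y(z)+\sum_{i=1}^N(z,e_i)^2,\qquad z\in X. \tag{3.3}
$$

**Proof.** Cover $Z$ by finitely many open balls $B_l$ such that, for some $c>0$ and all $h$ near $h_0$, each ball is of one of two types:

1. $h>c$ throughout $B_l\cap\Omega$, or $h<-c$ throughout $B_l\cap\Omega$;
2. $B_l\Subset\Omega$, and $\partial_eh>c$ in $B_l$ for a fixed unit vector $e$.

We claim that, for $0<\delta<1$,
$$
\|z\|_2^2\le C\delta\,\mathcal E_y(z)\quad\text{if } z\in C_c^\infty(B_l\cap\Omega)\text{ and }|\nabla y|<\delta\text{ on }\operatorname{supp}z. \tag{3.4}
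$$
For the first type, testing $-\Delta_py=h$ with $z^2$ gives $c\|z\|_2^2\le2\delta^{p/2}\|z\|_2\mathcal E_y(z)^{1/2}$.

For the second type, let $w_s$ and $h_s$ be the difference quotients of $y$ and $h$ with step $s$ in the direction $e$. Then
$$
-\operatorname{div}(A_s\nabla w_s)=h_s,\qquad A_s=\int_0^1A\big((1-t)\nabla y+t\nabla y(\cdot+se)\big)dt, \tag{3.5}
$$
and $A_s\to A(\nabla y)$ locally uniformly. For small $s$ we have $|w_s|<\delta$ and $h_s>c$ on $\operatorname{supp}z$. Testing (3.5) with $z^2/(w_s+2\delta)$ and completing the square, as in Picone's inequality, we get
$$
\frac c{3\delta}\|z\|_2^2\le\int_\Omega A_s\nabla z\cdot\nabla z\,dx.
$$
Letting $s\to0$ proves (3.4).

Fix $\chi_l\in C_c^\infty(B_l)$ with $\sum\chi_l=1$ near $Z$. Given $\delta$, choose a smooth cutoff $0\le\zeta\le1$, equal to $1$ near $Z$, such that $\sum\chi_l=1$ and $|\nabla y_0|<\delta$ on $\overline\Omega\cap\operatorname{supp}\zeta$. Choose a smooth $\omega$ which vanishes near $Z$ and equals $1$ on $\{\zeta<1\}$. If $h$ is close enough to $h_0$, then $|\nabla y|<\delta$ on $\operatorname{supp}\zeta$, and $|\nabla y|$ has a uniform positive lower bound on $\operatorname{supp}\omega$. For $z\in C_c^\infty(\Omega)$, applying (3.4) to each $\chi_l\zeta z$ gives
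$$
\|z\|_2^2\le C\delta\big(\mathcal E_y(z)+\|z\|_2^2\big)+C_\delta\|\omega z\|_2^2,
$$
with $C$ independent of $\delta$. Also $\|\nabla(\omega z)\|_2^2\le C_\delta(\mathcal E_y(z)+\|z\|_2^2)$.

Let $\varphi_i\in C_c^\infty(\Omega)$ be an orthonormal basis of $L^2(\Omega)$. By Rellich's theorem, for every $\varepsilon'>0$ there is $N$ such that
$$
\|\omega z\|_2^2\le\varepsilon'\|\nabla(\omega z)\|_2^2+\sum_{i\le N}(z,\omega\varphi_i)^2.
$$
Taking first $\delta$ and then $\varepsilon'$ small, we obtain (3.3) with $e_i$ a multiple of $\omega\varphi_i$. It extends to $X$ by density. $\Box$

For $y\in Y\cap C^1(\overline\Omega)$, let $\Omega_y=\{x\in\Omega\mid\nabla y(x)\ne0\}$, and let $H_y$ be the completion of $C_c^\infty(\Omega)$ under $(\mathcal E_y(z)+\|z\|_2^2)^{1/2}$. The matrix $A(\nabla y)$ is continuous, positive definite on $\Omega_y$, and zero elsewhere. Hence $X\subset H_y\subset L^2(\Omega)\cap H^1_{\rm loc}(\Omega_y)$, and $\mathcal E_y$ is given on $H_y$ by the integral over $\Omega_y$.

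We call $y$ *regular* if

- $|\Omega\setminus\Omega_y|=0$ and $y\in C^\infty(\Omega_y)$;
- $H_y$ embeds compactly in $L^2(\Omega)$, and $\mathcal E_y(z)>0$ for all $z\in H_y\setminus\{0\}$.

In this case $\mathcal E_y^{1/2}$ is an equivalent norm on $H_y$, the form $Q_y$ has discrete spectrum in $L^2(\Omega)$, and $m(y)<\infty$ is the number of its negative eigenvalues. A regular $y$ is *nondegenerate* if $0$ is not an eigenvalue.

A control is *inner* if it takes values in a compact subinterval of $(a,b)$. Inner controls are dense in $\mathcal U$. Denote
$$
\mathcal A_0=\{(y,u)\in Y\times\mathcal U\mid u\text{ is inner},\ y\in\Sigma(u)\}.
$$

**Lemma 3.2.** *The pairs with regular state are dense in $\mathcal A_0$.*

**Proof.** Let $(y_0,u_0)\in\mathcal A_0$. Approximate $u_0$ in $L^q$ by a smooth $v$ which takes values in a fixed compact subinterval of $(a,b)$ and equals, near $\partial\Omega$, a constant different from $-f(0)$. Then approximate $f(y_0)+v$ uniformly by a smooth $h$ which has no zero on $\partial\Omega$ and has $0$ as a regular value.

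The zero set of $h$ in $\Omega$ is empty or a compact smooth hypersurface. So $\Omega\cap\{h\ne0\}$ has finitely many components $G_1,\dots,G_k$. Adding to $h$ a small bump supported in each $G_i$, we arrange that
$$
\int_Gh\,dx\ne0\quad\text{for every nonempty union $G$ of these components.} \tag{3.6}
$$
Put $y=S(h)$ and $u=h-f(y)$. For close approximations, $y$ is close to $y_0$ in $Y$ and $u-v$ is uniformly small. So $(y,u)$ belongs to $\mathcal A_0$ and is close to $(y_0,u_0)$.

The function $y$ is smooth in $\Omega_y$ by elliptic regularity. By Lou's theorem [14], a bounded right-hand side of the $p$-Laplace equation vanishes a.e. on the critical set. Thus $|\Omega\setminus\Omega_y|=0$. Lemma 3.1 gives the compact embedding. It remains to prove that $\mathcal E_y$ is definite.

Let $V=|\nabla y|^{p-2}\nabla y$, $\varphi\in C_c^\infty(\Omega)$, and let $e$ be any unit vector. Testing (3.5) with $\varphi^2w_s$ shows that $\int\varphi^2A_s\nabla w_s\cdot\nabla w_s$ is bounded as $s\to0$. Since $A_s\nabla w_s$ is the difference quotient of $V$, the Cauchy–Schwarz inequality gives
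$$
\Big|\int_\Omega V\cdot\partial_e(\varphi\nabla z)\,dx\Big|\le C_\varphi\,\mathcal E_y(z)^{1/2},\qquad z\in C_c^\infty(\Omega).
$$
Now test $-\operatorname{div}V=h$ with $\varphi\,\partial_ez$, and use
$$
\nabla(\varphi\,\partial_ez)=\partial_e(\varphi\nabla z)+\partial_ez\,\nabla\varphi-\partial_e\varphi\,\nabla z.
$$
We obtain
$$
\Big|\int_\Omega z\,\partial_e(h\varphi)\,dx\Big|\le C_\varphi\,\mathcal E_y(z)^{1/2}. \tag{3.7}
$$
For $\theta\in C_c^1(\mathbb R)$ with $\theta(0)=0$, testing with $\theta(z)$ gives
$$
\Big|\int_\Omega h\,\theta(z)\,dx\Big|\le C_\theta\,\mathcal E_y(z)^{1/2}. \tag{3.8}
$$
Both inequalities extend to $z\in H_y$. If $\mathcal E_y(z)=0$, then $z$ is constant on each $G_i$ by (3.7). If one of these constants were $\alpha\ne0$, then (3.8) would give $\int_{\{z=\alpha\}}h=0$, contrary to (3.6). Hence $z=0$. $\Box$

The next lemma flattens a peak. Both conditions defining $R$ enter here.

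**Lemma 3.3.** *Let $(y,u)\in\mathcal A_0$ with $y\in Y_R$ regular, and let $j\ge1$. Arbitrarily close to $(y,u)$ there is $(\tilde y,\tilde u)\in\mathcal A_0$ with $\tilde y$ regular and $m(\tilde y)\ge j$.*

**Proof.** By symmetry we may suppose that $s_0=\max_{\overline G}y>\max_{\partial G}y$ with $s_0\in R$. Put $v=s_0-y$ and $K_\eta=\{x\in\overline G\mid v(x)\le\eta\}$. For small $\eta$ this is a compact subset of $G$. Since $K_0\subset\Omega\setminus\Omega_y$, we have $|K_\eta|\to0$ as $\eta\to0$.

We first show that, with $C$ independent of small $\eta$,
$$
|\nabla y|^p\le Cv\quad\text{on }K_\eta. \tag{3.9}
$$
This is clear where $v=0$. If $x\in K_\eta$ and $v(x)>0$, put $r=v(x)^{(p-1)/p}$ and $w(\xi)=v(x+r\xi)/v(x)$. For small $\eta$ we have $B_4\subset r^{-1}(G-x)$. Thus $w\ge0$ and $|\Delta_pw|\le\|f(y)+u\|_\infty$ in $B_4$, and $w(0)=1$. Harnack's inequality [20] bounds $w$ in $B_1$. The interior gradient estimate [19] then bounds $|\nabla w(0)|$, which is (3.9).

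Choose a smooth $\theta_0:\mathbb R\to[0,1]$ which vanishes near $0$, equals $1$ on $[\eta/2,\infty)$, and satisfies $|s\theta_0'(s)|\le\eta$. This is possible because $\int_0 ds/s$ diverges. For $0<\tau<1$, set $\theta=\tau+(1-\tau)\theta_0$ and
$$
\tilde y=s_0-\eta+\int_v^\eta\theta(s)^{1/(p-1)}ds\ \text{ in }G,\qquad\tilde y=y\ \text{ outside }G.
$$
Then $\tilde y=y$ outside $K_\eta$, and $\nabla\tilde y=\theta(v)^{1/(p-1)}\nabla y$ in $G$. Since $\tau\le\theta\le1$, the function $\tilde y$ is regular. Moreover $\tilde y\to y$ in $C^1(\overline\Omega)$ as $\eta\to0$, uniformly in $\tau$.

The control $\tilde u=-\Delta_p\tilde y-f(\tilde y)$ equals $u$ outside $K_\eta$. On $K_\eta$, by (3.9),
$$
\begin{aligned}
\tilde u&=\theta(v)\big(f(y)+u\big)+\theta'(v)|\nabla y|^p-f(\tilde y)\\
&=\theta(v)\,u+\big(1-\theta(v)\big)\big(-f(s_0)\big)+O(\eta),
\end{aligned}
$$
uniformly in $x$ and $\tau$. As $a<-f(s_0)<b$, the control $\tilde u$ is inner for small $\eta$. Since $|K_\eta|\to0$, it tends to $u$ in $L^q$, uniformly in $\tau$.

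Fix a small $\eta$. There is a nonempty open subset of $K_\eta$, independent of $\tau$, on which $\theta_0(v)=0$. On that set
$$
A(\nabla\tilde y)=\tau^{\frac{p-2}{p-1}}A(\nabla y),\qquad f'(\tilde y)\ge\tfrac12f'(s_0)>0.
$$
Fix a $j$-dimensional space of test functions supported there. For small $\tau$, the form $Q_{\tilde y}$ is negative definite on it. $\Box$

To remove a possible kernel, we corrugate the level sets of $y$. A strong corrugation violates the control bounds but has no kernel, and analyticity carries the latter property back to weak corrugations.

**Lemma 3.4.** *Every $(y,u)\in\mathcal A_0$ with regular state is a limit of pairs in $\mathcal A_0$ with nondegenerate state.*

**Proof.** By Vitali's theorem there are open balls $B_i\Subset\Omega_y$, with disjoint closures and covering almost all of $\Omega$, and unit vectors $\nu_i$ such that $\partial_{\nu_i}y\ge\frac12\sup_{B_i}|\nabla y|$ in $B_i$. Choose unit vectors $\nu_i'\perp\nu_i$, and smooth functions $\chi_i$ which are positive in $B_i$ and zero elsewhere. For $k\ge1$, $\ell>0$ and $0\le t\le1$, put
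$$
\beta_i(x)=\ell^{-1}\chi_i(x)\sin(\ell^2x\cdot\nu_i'),\qquad\Psi_t(x)=x+t\sum_{i\le k}\beta_i(x)\nu_i.
$$
In $B_i$, $i\le k$, the Jacobian of $\Psi_t$ is $J_t=1+t\,\partial_{\nu_i}\beta_i=1+O(1/\ell)$. Take $\ell$ so large that $\frac12\le J_t\le2$. Then $\Psi_t$ maps each chord of $B_i$ parallel to $\nu_i$ increasingly onto itself, so it is a diffeomorphism of $\Omega$. For $y_t=y\circ\Psi_t^{-1}$ we have
$$
(\nabla y_t)\circ\Psi_t=\nabla y-tJ_t^{-1}(\partial_{\nu_i}y)\nabla\beta_i\quad\text{in }B_i. \tag{3.10}
$$
The $\nu_i$-component of (3.10) is $J_t^{-1}\partial_{\nu_i}y$. Hence $|\nabla y_t|\ge\frac14|\nabla y|$ in $\Omega$. Also $y_t=y$ outside a compact subset of $\Omega_y$. Therefore $y_t$ is regular and $H_{y_t}=H_y$.

We have $\partial_{\nu_i'}\beta_i=\ell\chi_i\cos(\ell^2x\cdot\nu_i')+O(1/\ell)$. So (3.10) shows that $|\nabla y_1|\to\infty$ in measure on $B_1\cup\dots\cup B_k$ as $\ell\to\infty$. Choosing $\ell=\ell_k$ large and writing $y^k$ for the corresponding $y_1$, we get
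$$
\|y^k-y\|_\infty\to0,\qquad\big|\{|\nabla y^k|<k\}\big|\to0.
$$

We claim that some $y^k$ is nondegenerate. Otherwise there are $z_k\in H_y$ with $\|z_k\|_2=1$ and $\mathcal E_{y^k}(z_k)=\int f'(y^k)z_k^2\le C$. They are bounded in $H_y$, so a subsequence converges weakly to some $z$ with $\|z\|_2=1$. The gradients $\nabla z_k$ are bounded in $L^2_{\rm loc}(\Omega_y)$, and
$$
\int_{\{|\nabla y^k|\ge k\}}|\nabla z_k|^2dx\le Ck^{2-p}.
$$
Hence $\nabla z_k\to0$ in $L^1_{\rm loc}(\Omega_y)$. Thus $\mathcal E_y(z)=0$, which contradicts the regularity of $y$.

Fix such $k$ and $\ell_k$, and put $M_t=(D\Psi_t)^{-T}$. Composition with $\Psi_t^{-1}$ is an automorphism of $H_y$, and
$$
Q_{y_t}(z\circ\Psi_t^{-1},w\circ\Psi_t^{-1})=\int_\Omega\big[A(M_t\nabla y)M_t\nabla z\cdot M_t\nabla w-f'(y)zw\big]J_t\,dx.
$$
The coefficients depend on $t$ only on a compact set where $M_t\nabla y\ne0$. So they extend holomorphically in $t$, uniformly in $x$, to a complex neighbourhood of $[0,1]$. The first term defines an invertible operator on $H_y$, and the second a compact one. Their sum is invertible at $t=1$. By the analytic Fredholm theorem, $y_t$ is nondegenerate for all but finitely many $t\in[0,1]$.

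Finally, $y_t-y$ is supported in a fixed compact subset of $\Omega_y$ and tends to $0$ in $C^2$ as $t\to0$. Hence $-\Delta_py_t-f(y_t)\to u$ uniformly, and these controls are inner for small $t$. $\Box$

Since $Y_R$ is open and $m$ is lower semicontinuous, Lemmas 3.2–3.4 give the following.

**Proposition 3.5.** *Let $(y,u)\in\mathcal A_0$, $y\in Y_R$ and $j\ge1$. Then $(y,u)$ is a limit of pairs in $\mathcal A_0$ whose states are nondegenerate and have index at least $j$.*

## 4. States of perturbed controls

When $f$ has compact support, let $F'=f$ and
$$
I_u(y)=\int_\Omega\Big(\frac1p|\nabla y|^p-F(y)-uy\Big)dx.
$$
This functional is bounded below and of class $C^2$ on $X$. Its critical points are the states of $u$, and its second derivative at a state $y$ is $Q_y$. The Morse lemma is not available in $X$. We replace it by an inequality of the kind introduced by Uhlenbeck [21].

**Lemma 4.1.** *Let $f$ have compact support, and let $(y,u)\in\mathcal A_0$ with $y$ nondegenerate. There are a bounded projection $P$ on $X$ of rank $m(y)$ and $\kappa>0$ such that*
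$$
\langle I_u'(y+z),z-2Pz\rangle\ge\kappa\|z\|_X^p\quad\text{for all small }z\in X. \tag{4.1}
$$

**Proof.** If $P$ is the spectral projection onto the negative eigenspaces of $Q_y$, then for some $c\in(0,1)$,
$$
Q_y(w,w-2Pw)\ge c\,\mathcal E_y(w),\qquad w\in H_y. \tag{4.2}
$$
Approximate the negative eigenfunctions in $H_y$ by $L^2$-orthonormal functions $\varphi_i\in C_c^\infty(\Omega)$. Then (4.2) remains true, with a smaller $c$, for $Pw=\sum_i(w,\varphi_i)\varphi_i$. We use this $P$.

Let $0\ne z_k\to0$ in $X$, and put
$$
A_k=\int_0^1A(\nabla y+t\nabla z_k)\,dt,\qquad b_k=\int_0^1f'(y+tz_k)\,dt,\qquad N_k^2=\int_\Omega A_k\nabla z_k\cdot\nabla z_k\,dx.
$$
By (3.1), $N_k^2\ge c_p(\mathcal E_y(z_k)+\|z_k\|_X^p)$. Along a subsequence, $w_k=z_k/N_k$ therefore converges to some $w$, weakly in $H_y$ and strongly in $L^2$.

We have $A_k^{1/2}\to A(\nabla y)^{1/2}$ in $L^2$, and $b_k\to f'(y)$ boundedly in measure. The fields $A_k^{1/2}\nabla w_k$ have norm $1$ in $L^2$. Their weak limit is $A(\nabla y)^{1/2}\nabla w$, because $\nabla w_k\rightharpoonup\nabla w$ in $L^2_{\rm loc}(\Omega_y)$. Consequently $\mathcal E_y(w)\le1$ and $\int A_k\nabla w_k\cdot\nabla\varphi_i\to\mathcal E_y(w,\varphi_i)$. It follows that
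$$
\begin{aligned}
\frac{\langle I_u'(y+z_k),z_k-2Pz_k\rangle}{N_k^2}
&=1-2\int_\Omega A_k\nabla w_k\cdot\nabla Pw_k\,dx-\int_\Omega b_kw_k(w_k-2Pw_k)\,dx\\
&\longrightarrow1-\mathcal E_y(w)+Q_y(w,w-2Pw)\ \ge\ c.
\end{aligned}
$$
As the sequence was arbitrary, (4.1) holds with $\kappa=c\,c_p/2$. $\Box$

The index bound in the next proposition adapts arguments of Lazer and Solimini [11] and Fang and Ghoussoub [7].

**Proposition 4.2.** *Let $(y,u)\in\mathcal A_0$ with $y$ nondegenerate and $k=m(y)\ge1$. Let $\mathcal N$ be a neighbourhood of $y$ in $Y$. Then every $u'\in\mathcal U$ close enough to $u$ has a state in $\mathcal N$. If it has only one there, that state has index at most $k$.*

**Proof.** It suffices to treat a bounded $\mathcal N$, so we may assume that $f$ has compact support. Take $P$ from Lemma 4.1, and write
$$
z^-=Pz,\qquad z^+=z-Pz,\qquad |z|_*=\max\{\|z^+\|_X,\|z^-\|_X\}.
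$$
The critical points of all $I_{u'}$ with $\|u'-u\|_q\le1$ lie in a compact subset of $Y$, on which the topologies of $X$ and $Y$ agree. Fix $r>0$ so small that those of the form $y+z$ with $|z|_*\le r$ belong to $\mathcal N$, and that (4.1) holds for $|z|_*\le2r$.

*Step 1: localization.* Define $\Phi\in C^1(X)$ by
$$
\Phi(z)=I_{u'}(y+z)+K\big[(\|z^+\|_X-r)_+^{p+1}-(\|z^-\|_X-r)_+^{p+1}\big].
$$
The derivative of the bracket in the direction $z^+-z^-$ is at least $(|z|_*-r)_+^p|z|_*$. For $u'$ close to $u$, (4.1) gives a positive lower bound for $\langle I_{u'}'(y+z),z^+-z^-\rangle$ on $r/2\le|z|_*\le2r$. On all of $X$, this quantity is at least $-C(1+|z|_*^p)$. Hence, for large $K$ and some $c>0$,
$$
\langle\Phi'(z),z^+-z^-\rangle\ge c|z|_*\quad\text{whenever }|z|_*\ge r/2.
$$
Thus a sequence with $\Phi'(z_j)\to0$ eventually satisfies $|z_j|_*<r/2$, where $\Phi=I_{u'}(y+\cdot)$. Since $f(y+z_j)$ is precompact in $X^*$ and $(-\Delta_p)^{-1}:X^*\to X$ is continuous, a subsequence of $z_j$ converges. Its limit $z$ satisfies $|z|_*\le r/2$ and $y+z\in\Sigma(u')\cap\mathcal N$.

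*Step 2: existence.* The functional $\Phi$ is bounded below on $\ker P$ and tends to $-\infty$ on $PX$. Choose a closed ball $D\subset PX$ about $0$, of radius larger than $r$, with $\max_{\partial D}\Phi<\inf_{\ker P}\Phi$. Let $\Gamma$ be the set of continuous $\gamma:D\to X$ which are the identity on $\partial D$. Every $\gamma(D)$ meets $\ker P$ by Brouwer's theorem, so
$$
d:=\inf_{\gamma\in\Gamma}\max_D\Phi\circ\gamma>\max_{\partial D}\Phi.
$$
By the minimax principle [23, Theorem 2.8], whenever $\gamma_j\in\Gamma$ and $\max\Phi\circ\gamma_j\to d$, there are $z_j$ with
$$
\Phi(z_j)\to d,\qquad\Phi'(z_j)\to0,\qquad\operatorname{dist}(z_j,\gamma_j(D))\to0. \tag{4.3}
$$
Step 1 gives a state $y+z^*\in\mathcal N$ with $|z^*|_*\le r/2$ and $\Phi(z^*)=d$.

*Step 3: the index.* Suppose that this is the only state in $\mathcal N$ and that its index exceeds $k$. Choose a $(k+1)$-dimensional space $E$ on which $\Phi''(z^*)$ is negative definite, with a Euclidean norm $|\cdot|\ge\|\cdot\|_X$. There are $\delta,\nu>0$ such that the ball $B_{4\delta}(z^*)$ of $X$ lies in $\{|z|_*<r\}$, and $\Phi''(z)[v,v]\le-2\nu|v|^2$ for $z$ in this ball and $v\in E$.

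Take a minimizing sequence $\gamma_j$, and let $g_j:D\to E$ represent $\Phi'(\gamma_j)|_E$. Since $\dim D<\dim E$, there is a continuous nowhere vanishing $\tilde g_j:D\to E$ with $|\tilde g_j-g_j|\le1/j$. Then $v_j=-\tilde g_j/|\tilde g_j|$ satisfies $\langle\Phi'(\gamma_j),v_j\rangle\le1/j$.

Let $\chi:X\to[0,1]$ be continuous, equal to $1$ on $B_{2\delta}(z^*)$ and to $0$ outside $B_{3\delta}(z^*)$. Then $\tilde\gamma_j=\gamma_j+\delta\chi(\gamma_j)v_j$ belongs to $\Gamma$, and Taylor's formula gives
$$
\Phi(\tilde\gamma_j)\le\Phi(\gamma_j)+\delta/j-\nu\delta^2\chi(\gamma_j)^2. \tag{4.4}
$$
So $\tilde\gamma_j$ is also minimizing. By (4.3), Step 1 and uniqueness, there are $\xi_j\in D$ with $\tilde\gamma_j(\xi_j)\to z^*$ along a subsequence. Then $\chi(\gamma_j(\xi_j))=1$ for large $j$, and (4.4) yields $d\le d-\nu\delta^2$, a contradiction. $\Box$

We can now split a state into two, for an open set of controls.

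**Proposition 4.3.** *Let $(y,u)\in\mathcal A_0$, $y\in Y_R$ and $j\ge1$. Let $\mathcal N\subset Y$ and $\mathcal O\subset\mathcal U$ be open neighbourhoods of $y$ and $u$. Then $\mathcal O$ has a nonempty open subset in which every control has at least two states in $\mathcal N$, one of them of index at least $j$.*

**Proof.** By Proposition 3.5 there is $(y_1,u_1)\in\mathcal A_0$ with $u_1\in\mathcal O$, with $y_1\in\mathcal N\cap Y_R$ nondegenerate, and with $k=m(y_1)\ge1$. Let $\mathcal O_1\subset\mathcal O$ be an open neighbourhood of $u_1$ on which Proposition 4.2 holds for this pair and $\mathcal N$.

Apply Proposition 3.5 again, now to $(y_1,u_1)$. We get $(y_2,u_2)\in\mathcal A_0\cap(\mathcal N\times\mathcal O_1)$ with $y_2$ nondegenerate and $m(y_2)>k+j$. By lower semicontinuity, $m>k+j$ on a neighbourhood $\mathcal N_2\subset\mathcal N$ of $y_2$. By Proposition 4.2, every control in some neighbourhood $\mathcal O_2\subset\mathcal O_1$ of $u_2$ has a state in $\mathcal N_2$. This state has index greater than $k$. By the choice of $\mathcal O_1$, it cannot be the only state in $\mathcal N$. $\Box$

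The last lemma will serve to exclude continua of states.

**Lemma 4.4.** *For each $M$, the controls with $\Sigma_M(u)$ finite are dense in $\mathcal U$.*

**Proof.** Approximate a given control by a smooth inner control $v$ with $v\ne-f(0)$ on $\partial\Omega$. After adding a small affine function, $v$ has finitely many critical points in $\overline\Omega$, and $-f(0)$ is not among their values. So $|v+f(0)|\ge2\mu>0$ at these points and on $\partial\Omega$. By the uniform $C^1$ bound, there is a boundary layer $L\subset\Omega$ in which $|f(y)-f(0)|<\mu$ for all $y\in\Sigma_M(w)$ with $\|w\|_\infty\le\|v\|_\infty$.

Join the interior critical points of $v$ to a point of $L$ by polygonal arcs in $\Omega$. Take a connected open neighbourhood of these arcs with small measure. As $n\ge2$, a diffeomorphism $\Psi$ supported in this neighbourhood moves all these critical points into $L$. The inner control $u_0=v\circ\Psi^{-1}$ is close to $v$ in $L^q$.

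For $y_0\in\Sigma_M(u_0)$, the function $h_0=f(y_0)+u_0$ satisfies (3.2). Indeed, $\nabla h_0=\nabla u_0$ wherever $\nabla y_0=0$, while $|h_0|\ge\mu$ on $\partial\Omega$ and wherever $\nabla u_0=0$.

Let $\Lambda=\max_{[-M,M]}|f'|$ and $\varepsilon=c_p/(\Lambda+1)$. The set $\Sigma_M(u_0)$ is compact in $C^1(\overline\Omega)$. Cover the corresponding functions $h_0$ by finitely many neighbourhoods from Lemma 3.1, and collect their functions $e_i$ into one list $e_1,\dots,e_N$. Put $u_t=u_0+\sum t_ie_i$. By compactness there is $t_0>0$ such that, for $|t|\le t_0$, we have $u_t\in\mathcal U$ and (3.3) holds for every $y\in\Sigma_M(u_t)$.

Take $y\in\Sigma_M(u_t)$ and $y'\in\Sigma_M(u_{t'})$ with $|t|,|t'|\le t_0$. Put $z=y-y'$, $\xi_i=(y,e_i)$ and $\xi_i'=(y',e_i)$. Subtract the equations and test with $z$. By (3.3) and (3.1),
$$
(\Lambda+1)\big(\|z\|_2^2-|\xi-\xi'|^2\big)\le c_p\mathcal E_y(z)\le\Lambda\|z\|_2^2+(t-t')\cdot(\xi-\xi').
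$$
As in Minty's parametrization of monotone sets, put $\eta=t+(\Lambda+2)\xi$. Then
$$
\|z\|_2^2+|\xi-\xi'|^2\le(\eta-\eta')\cdot(\xi-\xi').
$$
Thus $\eta$ determines $(y,t)$, and $\eta\mapsto t$ is a Lipschitz map from a compact subset of $\mathbb R^N$ into $\mathbb R^N$. By the area formula, almost every $t$ has finitely many preimages. Hence $\Sigma_M(u_t)$ is finite for almost every small $t$. $\Box$

## 5. Proofs of the main results

**Proof of Theorem 2.1.** For integers $M,k\ge1$, let $\mathcal O_{M,k}$ be the set of controls for which $\Sigma_M(u)$ is covered by finitely many open balls of $Y$ with radii satisfying $\sum r_i^{1/k}<1/k$. This set is open by (C) and dense by Lemma 4.4. If $u$ belongs to every $\mathcal O_{M,k}$, then each $\Sigma_M(u)$ has Hausdorff dimension zero. So does their union $\Sigma(u)$.

The space $Y$ is separable. Consider the open balls $B$ with centre in a fixed countable dense set, with rational radius, and whose concentric double $2B$ lies in $Y_R$. By (C), the set
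$$
\mathcal F_B=\{u\in\mathcal U\mid\Sigma(u)\cap\overline B\ne\emptyset\}
$$
is closed. Let $\mathcal V_{B,j}$ be the interior of the set of controls having at least two states in $2B$, one of them of index at least $j$.

The closed set $\mathcal F_B\setminus\mathcal V_{B,j}$ has empty interior. Indeed, a nonempty open subset of it would contain an inner control with a state in $\overline B$. By Proposition 4.3, that open subset would meet $\mathcal V_{B,j}$. Therefore
$$
\mathcal G=\bigcap_{M,k}\mathcal O_{M,k}\ \setminus\ \bigcup_{B,j}(\mathcal F_B\setminus\mathcal V_{B,j})
$$
is residual, and (i) holds on it.

Let $u\in\mathcal G$. Each point of $\Sigma(u)\cap Y_R$ lies in arbitrarily small balls $B$ of our family, and for these $u\in\mathcal V_{B,j}$ for all $j$. Hence $\Sigma(u)\cap Y_R$ has no isolated point, and its relatively open subsets $\{m\ge j\}$ are dense in it.

Fix $y\in\Sigma(u)\cap Y_R$. By (i), the distances from $y$ to the points of $\Sigma(u)$ form a null subset of $\mathbb R$. So some ball about $y$ lies in $Y_R$ and has no state on its boundary. Its intersection with $\Sigma(u)$ is compact by (C), has no isolated point, and is totally disconnected by (i). By Brouwer's characterization it is homeomorphic to the Cantor set. The set $\bigcap_j\{m\ge j\}$ is residual in it. $\Box$

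**Proof of Theorem 2.2.** Suppose that $\sigma$ takes a value in $Y_R$. By continuity there is an inner $u_0\in\mathcal O$ such that $y_0=\sigma(u_0)$ has a peak at a level $s_0\in R$. Choose $a<a'<b'<b$ so that $(a',b')$ contains $-f(s_0)$ and the essential range of $u_0$. Proposition 4.3, applied with the bounds $a',b'$, gives
$$
u_k\to u_0,\qquad a'\le u_k\le b',\qquad y_k\in\Sigma(u_k)\setminus\{\sigma(u_k)\},\qquad y_k\to y_0.
$$

Let $W$ be a small closed ball about $0$ in $C(\overline\Omega)$. After discarding finitely many $k\ge1$, all the sets $u_k+W$, $k\ge0$, lie in a subset of $\mathcal O$ on which $\sigma$ is bounded. Define continuous maps $T_k:W\to C(\overline\Omega)$ by $T_k(w)=w+f(\sigma(u_k+w))$. The state equation says that
$$
\sigma(u_k+w)=S\big(u_k+T_k(w)\big). \tag{5.1}
$$
Hence each $T_k$ is injective. By compactness of $S$, the maps $T_k-\mathrm{id}$ take values in one compact set.

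There is $\kappa>0$ such that $\|T_k(w)-f(y_0)\|_\infty\ge\kappa$ for all $w\in\partial W$ and all large $k$. Otherwise compactness would give $w\in\partial W$ with $T_0(w)=f(y_0)=T_0(0)$.

The set $T_k(W)$ is closed, and $T_k(\operatorname{int}W)$ is open by the invariance of domain theorem for compact perturbations of the identity. Also $T_k(0)\to f(y_0)$. By connectedness, $T_k(W)$ contains the open ball of radius $\kappa$ about $f(y_0)$ for large $k$.

In particular, for large $k$ we have $f(y_k)=T_k(w)$ for some $w\in W$. By (5.1), $\sigma(u_k+w)=y_k$. The definition of $T_k$ then gives $w=0$, so $y_k=\sigma(u_k)$. This is a contradiction. $\Box$

## 6. An example

For increasing nonlinearities, the theorems can describe the whole set of states.

**Example 6.1.** *Let $p>2$, $n\ge2$, and assume, in addition to (S1)–(S2), that*
$$
f'(s)>0,\qquad a<-f(s)<b,\qquad|f(s)|\le C(1+|s|)\qquad\text{for all }s\in\mathbb R.
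$$
*Then $\Sigma(u)$ is homeomorphic to the Cantor set for a residual set of $u\in\mathcal U$, and no nonempty open subset of $\mathcal U$ admits a continuous control-to-state map. This applies to*

*(i) $f(s)=\lambda s$ and $\mathcal U=L^q(\Omega)$, for every $\lambda>0$;*

*(ii) $f(s)=\lambda\arctan s$ and $[a,b]=[-1,1]$, for every $0<\lambda\le2/\pi$.*

**Proof.** Homogeneity gives $\|S(h)\|_\infty\le C\|h\|_q^{1/(p-1)}$. Since $p>2$, the set $\Sigma(u)$ is bounded in $L^\infty$, and hence compact. It is nonempty by Schauder's theorem applied to $y\mapsto S(f(y)+u)$. Here $R=\mathbb R$ and $Y_R=Y\setminus\{0\}$, and $0$ is a state only for $u\equiv-f(0)$. For every other $u\in\mathcal G$, Theorem 2.1 shows that $\Sigma(u)$ is totally disconnected and has no isolated point. The assertion about control-to-state maps follows from Theorem 2.2. $\Box$

**Remark 6.1.** Neither $p>2$ nor the condition $a<-f(s)<b$ can be omitted. In case (ii), take $\lambda\le1/\pi$, and either let $1<p\le2$, or keep $p>2$ and replace $[-1,1]$ by $[1,2]$. All states are bounded in $C^1(\overline\Omega)$, uniformly in $\lambda$ and $u$. For two states of one control, $z=y_1-y_2$ satisfies
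$$
c\|z\|_2^2\le\int_\Omega\big(|\nabla y_1|^{p-2}\nabla y_1-|\nabla y_2|^{p-2}\nabla y_2\big)\cdot\nabla z\,dx\le\lambda\|z\|_2^2,
$$
with $c>0$ independent of $\lambda$ and $u$. For $p\le2$, the first inequality follows from the gradient bound and Poincaré's inequality. For the bounds $[1,2]$, it follows from (3.1) after testing $-\Delta_py_1\ge\frac12$ with $z^2$. In both cases, every control has exactly one state when $\lambda$ is small.
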